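# An Exact Criterion for Fitness-Independent Stability in Infinite-Population Genetic Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-population simple genetic algorithm on binary strings, with proportional selection, independent bit mutation at rates strictly between $0$ and $1/2$, and any distribution of crossover masks. We prove that it has a globally attracting, stable fixed point for every positive fitness function if and only if three entries of the mixing matrix satisfy $m_{\mathbf 0,\mathbf 0}\le 2m_{\mathbf 0,\mathbf 1}+3m_{\mathbf 1,\mathbf 1}$. When the inequality holds, we find the exact worst-case rate of convergence. When it fails, some fitness function produces bistability and punctuated equilibria. If fitness is multiplicative outside a given set of positions, the same criterion applies to that set alone.

## 1. Introduction

A genetic algorithm (GA) maintains a population of binary strings and changes it by two means. Selection favors strings of high fitness, and mixing produces new strings by crossover and mutation. Vose and Liepins [10] modeled an infinite population by the operator $\mathcal G=F\circ\mathcal M$. Here $F$ is the diagonal matrix of fitness values, and $\mathcal M$ is a quadratic operator determined by a mixing matrix $M=(m_{x,y})$.

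Their main stability result [10, Theorem 5] concerns mixing alone. If $M$ is positive and the second largest eigenvalue of an associated matrix $M_*$ is less than $1/2$, then every fixed point of $\mathcal M$ is asymptotically stable. Koehler [5] proved their conjecture about this eigenvalue for one-point crossover, and Vose and Wright [11] developed the theory of mixing in the Walsh basis.

With selection present, stability can be lost. Bistability was found by Boerlijst, Bonhoeffer, and Nowak [2] in a viral model, and by Wright, Rowe, Stephens, and Poli [13] for gene pool recombination. Higgs [4] and Park and Krug [8] computed critical recombination rates for two-bit landscapes with two peaks. Weissman [12] has found cycles and chaos in a continuous-time model without mutation.

In the other direction, Birkhoff's contraction theorem [1] gives global stability when there is no crossover. Its multilinear extension by Gautier and Tudisco [3] gives a sufficient condition when there is. These sufficient conditions and the two-bit examples are the closest earlier work known to us.

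We determine exactly when stability survives every choice of positive fitness. For independent bit mutation at rates in $(0,1/2)$ and any mask crossover, the answer depends on the number

$$\lambda=\frac{2\,(m_{\mathbf 0,\mathbf 0}-m_{\mathbf 1,\mathbf 1})}{m_{\mathbf 0,\mathbf 0}+2m_{\mathbf 0,\mathbf 1}+m_{\mathbf 1,\mathbf 1}}$$

where $\mathbf 0$ and $\mathbf 1$ are the constant strings. If $\lambda\le1$, every positive fitness function yields a single fixed point, which is stable and attracts every population, and $\lambda$ is the exact worst-case rate. If $\lambda>1$, some fitness function yields several fixed points, one of them unstable.

Thus a local sufficient condition for mixing alone is replaced by a global necessary and sufficient condition for the whole algorithm. We do not treat every abstract mixing matrix allowed in [10], but one-point, multi-point, and uniform crossover are all included.

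Sections 2 and 3 describe the model. In section 4 we prove the contraction estimate, show that it is sharp, and deduce the main result, Theorem 3. Section 5 applies it to punctuated equilibria and to the standard operators. One elementary inequality is left to the appendix.

## 2. Preliminary considerations

Let $\Omega$ be the set of binary strings of length $\ell$, and let $N=2^\ell$. We identify a string with the set of positions at which it equals $1$. Exclusive-or is written $\oplus$, the complement of $x$ is $\bar x$, and $\mathcal E$ denotes expectation.

Let $\Lambda$ be the simplex of probability vectors on $\Omega$, with vertices $u_x$, and let $\Lambda^\circ$ consist of its positive members. The sum of the coordinates of $s$ is $|s|$.

Crossover draws a random set $A$ of positions, the *mask*, independently of the parents. The child takes the positions in $A$ from the first parent and the rest from the second. The distribution of $A$ is arbitrary, and the masks $\mathbf 0$ and $\mathbf 1$ represent cloning. Since the parents are interchangeable, we may assume that $A$ and $\bar A$ have the same distribution.

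Mutation then flips bit $i$ with probability $\mu_i$, independently for each $i$. **Throughout the paper, $0<\mu_i<1/2$.** Put

$$\eta_A=\prod_{i\in A}\frac{\mu_i}{1-\mu_i},\qquad C=\prod_{i=1}^{\ell}(1-\mu_i),\qquad L_z^A(x)=\eta_{A\cap(x\oplus z)}$$

Note that $\eta_A\le L^A_z\le1$ and $L^A_{\bar z}=\eta_A/L^A_z$. Parents $x$ and $y$ produce $z$ with probability

$$r_{x,y}(z)=C\,\mathcal E\big[L_z^A(x)\,L_z^{\bar A}(y)\big]\tag{1}$$

which is positive and symmetric in $x$ and $y$. The mixing matrix and the mixing operator are given by

$$m_{x,y}=r_{x,y}(\mathbf 0),\qquad \mathcal M(s)_z=\sum_{x,y}s_x\,s_y\,r_{x,y}(z)$$

We measure distance in $\Lambda^\circ$ by Hilbert's projective metric

$$d(s,s')=\max_x\log\frac{s'_x}{s_x}-\min_x\log\frac{s'_x}{s_x}$$

In the coordinates $\log s$, taken modulo constants, this metric comes from a norm. Its closed balls are therefore compact. A ball containing $s$ and $s'$ also contains the *segment* between them, which consists of the normalized vectors $(s_x^{1-\alpha}\,{s'_x}^{\alpha})_x$ for $0\le\alpha\le1$. Rescaling and multiplication by a positive diagonal matrix preserve $d$, and passing to marginals does not increase it.

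For $s\in\Lambda^\circ$, the probability that the first parent lies in $B\subseteq\Omega$, given that the child is $z$, is

$$Q_s(z,B)=\frac{1}{\mathcal M(s)_z}\sum_{x\in B}\sum_y s_x\,s_y\,r_{x,y}(z)$$

Let $\tau(s)$ be twice the Dobrushin coefficient of this kernel:

$$\tau(s)=2\max_{z_1,z_2,B}\big(Q_s(z_1,B)-Q_s(z_2,B)\big)$$

The function $\tau$ is continuous and at most $2$. The first lemma is an instance of the standard method of differentiating along segments (see Nussbaum [7]).

**Lemma 1.** *If $\tau\le c$ on the segment between $s$ and $s'$, then $d(\mathcal M(s),\mathcal M(s'))\le c\,d(s,s')$.*

**Proof.** Write the segment as $s(\alpha)\propto s\,e^{\alpha w}$, where $w$ has minimum $0$ and maximum $d(s,s')$. By the symmetry of $r$,

$$\frac{d}{d\alpha}\log\frac{\mathcal M(s(\alpha))_{z_1}}{\mathcal M(s(\alpha))_{z_2}}
=2\int_0^{d(s,s')}\Big(Q_{s(\alpha)}(z_1,\{w>\beta\})-Q_{s(\alpha)}(z_2,\{w>\beta\})\Big)\,d\beta$$

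The right side is at most $c\,d(s,s')$. Integrate over $\alpha$ and maximize over $z_1$ and $z_2$. ∎

## 3. Formalization

**Definition 1.** *For a positive fitness function $f$, with diagonal matrix $F$, a* trajectory *is a sequence in $\Lambda$ satisfying $s^{t+1}=\mathcal G(s^t)$, where*

$$\mathcal G(s)=\frac{F\mathcal M(s)}{|F\mathcal M(s)|}$$

The image $\mathcal G(\Lambda)$ is a compact subset of $\Lambda^\circ$. Since selection preserves $d$, every Lipschitz bound for $\mathcal M$ in this metric also holds for $\mathcal G$. In particular, $\mathcal G$ at most doubles distances.

A fixed point is *stable* if trajectories that start sufficiently near it remain in any prescribed neighborhood. It is *asymptotically stable* if they also converge to it. Differentials are taken within the hyperplane $|s|=1$. We use the usual linearization test: a fixed point in $\Lambda^\circ$ is asymptotically stable if its differential has spectral radius less than $1$, and unstable if the spectral radius exceeds $1$.

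**Definition 2.** *For a set $K$ of positions, $\mathcal F_K$ is the class of fitness functions*

$$f(x)=g(x_K)\prod_{i\notin K}f_i(x_i)$$

*where $x_K$ is the restriction of $x$ to $K$, and $g$ and the $f_i$ are arbitrary positive functions. The* disruption *of $K$ is*

$$\Gamma_K=\mathcal E\left[\left(\frac1{\eta_{K\cap A}}-1\right)\left(\frac1{\eta_{K\cap\bar A}}-1\right)\right]$$

Only masks that split $K$ contribute to $\Gamma_K$. When $K$ contains every position, $\mathcal F_K$ consists of all positive functions, and we write $\Gamma$ for $\Gamma_K$. Put

$$q=\eta_{\mathbf 1},\qquad \gamma=\mathcal E\,\eta_A,\qquad \delta=\mathcal E\big[(1-\eta_A)(1-\eta_{\bar A})\big]=1-2\gamma+q=q\,\Gamma$$

By (1), the entries $m_{\mathbf 0,\mathbf 0}$, $m_{\mathbf 0,\mathbf 1}$, $m_{\mathbf 1,\mathbf 1}$ equal $C$, $C\gamma$, $Cq$. Hence

$$\lambda=\frac{2(1-q)}{1+2\gamma+q}=\frac{2(1-q)}{2(1+q)-\delta}\tag{2}$$

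and

$$\Gamma\le4\iff\lambda\le1\iff m_{\mathbf 0,\mathbf 0}\le2m_{\mathbf 0,\mathbf 1}+3m_{\mathbf 1,\mathbf 1}$$

with equality in all three or in none.

## 4. Contraction and stability

To bound $\tau$, we divide the population into two parts. The probabilities of two given children are then proportional to quadratic polynomials in the ratio of the parts. The next lemma controls how fast the quotient of two such polynomials can grow.

**Lemma 2.** *Let $k>0$, and let $D_j(\xi)=a_j\xi^2+2h_j\xi+b_j$, for $j=1,2$, have positive coefficients. Suppose that*

$$a_2\ge k\max(a_1,1/a_1),\qquad b_1\ge k\max(b_2,1/b_2)\tag{3}$$

$$a_j-2h_j+b_j\le4k\qquad(j=1,2)\tag{4}$$

*Then for all $\xi>0$,*

$$T(\xi)=\xi\,\frac{d}{d\xi}\log\frac{D_1(\xi)}{D_2(\xi)}\le1$$

*The inequality is strict if both inequalities in (4) are strict.*

**Proof.** Expanding gives

$$(1-T)D_1D_2=a_1a_2\,\xi^4+4a_2h_1\,\xi^3+(4h_1h_2+3a_2b_1-a_1b_2)\,\xi^2+4b_1h_2\,\xi+b_1b_2$$

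Let $a=\sqrt{a_1b_2}$, $b=\sqrt{a_2b_1}$, and $h=\sqrt{h_1h_2}$. Apply the inequality of arithmetic and geometric means to the first and fifth terms, and again to the second and fourth. The result is

$$\begin{aligned}(1-T)D_1D_2&\ge\xi^2\,(2ab+8bh+4h^2+3b^2-a^2)\\&=\xi^2\,(2h+3b-a)(2h+b+a)\end{aligned}$$

The appendix shows that (3) and (4) imply $a\le2h+3b$, with strict inequality when (4) is strict. ∎

Hypothesis (4) concerns a second difference of the mixing operator, which we now estimate.

**Lemma 3.** *Let $p,p'\in\Lambda$, and put $e(z)=\mathcal M(p-p')_z/C$. Let $z_1,z_2\in\Omega$, and put $\theta=q/\eta_{z_1\oplus z_2}$. If $0\le\kappa\le q$, then*

$$|e(z_1)-\kappa\,e(z_2)|\le(1-\kappa)\,\delta+4\kappa\,(1-\theta)$$

**Proof.** Draw $x,x'$ from $p$ and $y,y'$ from $p'$, independently of each other and of the mask. By (1),

$$e(z)=\mathcal E\Big[\big(L_z^A(x)-L_z^A(y)\big)\big(L_z^{\bar A}(x')-L_z^{\bar A}(y')\big)\Big]\tag{5}$$

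Suppose first that $z_2=\bar z_1$, so that $\theta=1$. Fix the mask and the four strings. With $z=z_1$, let $c_1\ge c_2$ be the two values in the first factor of (5), and let $c_3\ge c_4$ be those in the second. Put

$$\sigma=c_2/c_1\in[\eta_A,1],\qquad\sigma'=c_4/c_3\in[\eta_{\bar A},1],\qquad\omega=c_1c_3\in[q,1]$$

Since $L^A_{\bar z}=\eta_A/L^A_z$, the integrand of $e(z_1)-\kappa\,e(\bar z_1)$ has absolute value

$$(1-\sigma)(1-\sigma')\left|\,\omega-\frac{\kappa q}{\omega\sigma\sigma'}\right|$$

We have $\omega\sigma\sigma'=c_2c_4\ge q$ and $\omega\ge\kappa$, so the expression between the bars is nonnegative. It increases with $\omega$, and the absolute value is therefore at most

$$(1-\sigma)(1-\sigma')\left(1-\frac{\kappa q}{\sigma\sigma'}\right)$$

The function $(1-\sigma)(1-c/\sigma)$ decreases for $\sigma\ge\sqrt c$. Here $c=\kappa q/\sigma'\le\kappa\eta_A\le\eta_A^2$, so replacing $\sigma$ by $\eta_A$ can only increase the bound. For the same reason we may then replace $\sigma'$ by $\eta_{\bar A}$. This gives $(1-\eta_A)(1-\eta_{\bar A})(1-\kappa)$, and hence

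$$|e(z_1)-\kappa\,e(\bar z_1)|\le(1-\kappa)\,\delta$$

For general $z_2$ we have $\eta_{z_2\oplus\bar z_1}=\theta$. For every mask, $L^A_{z_2}$ and $L^A_{\bar z_1}$ are at most $1$ and have ratio in $[\theta,1/\theta]$, so they differ by at most $1-\theta$. Each factor in (5) has absolute value at most $1$, and changes by at most $2(1-\theta)$ when $\bar z_1$ is replaced by $z_2$. Thus $|e(z_2)-e(\bar z_1)|\le4(1-\theta)$, and the lemma follows. ∎

**Theorem 1.** *If $\Gamma\le4$, then for all $s,s'\in\Lambda^\circ$,*

$$d(\mathcal M(s),\mathcal M(s'))\le\lambda\,d(s,s')$$

*On each closed ball the constant can be taken less than $1$, even when $\lambda=1$. Consequently, for every positive fitness function, $\mathcal G$ has a unique fixed point, and every trajectory converges to it geometrically.*

**Proof.** We show that $\tau(s)\le\lambda$ and $\tau(s)<1$ for every $s\in\Lambda^\circ$. Fix $z_1\ne z_2$ and a nonempty proper subset $B$ of $\Omega$; other choices contribute zero to $\tau$. Let $p$ and $p'$ be $s$ conditioned on $B$ and on its complement, and put

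$$D_j(\xi)=\mathcal M(\xi p+p')_{z_j}/C=a_j\xi^2+2h_j\xi+b_j$$

At $\xi=s(B)/(1-s(B))$ we have $Q_s(z_j,B)=(a_j\xi^2+h_j\xi)/D_j(\xi)$. Therefore

$$2\big(Q_s(z_1,B)-Q_s(z_2,B)\big)=T(\xi)$$

with $T$ as in Lemma 2. Moreover, $a_j-2h_j+b_j=e(z_j)$ in the notation of Lemma 3.

Let $k=\eta_{z_1\oplus z_2}$ and $\theta=q/k$. For every string $w$, the pair $(c_1,c_2)=(\eta_{w\oplus z_1},\eta_{w\oplus z_2})$ satisfies

$$c_1,c_2>0,\qquad k\le c_1/c_2\le1/k,\qquad c_1c_2\ge k\theta^2\tag{6}$$

These conditions define a convex set. Each of $(a_1,a_2)$, $(h_1,h_2)$, and $(b_1,b_2)$ is an average of such pairs, with $w$ the child before mutation. Hence all three satisfy (6).

We next subtract from each polynomial a multiple of the other, chosen so that Lemma 2 still applies. Assume for now that $\delta>0$, and let

$$\kappa=\frac{4q-\delta}{4-\delta}$$

Then $0\le\kappa<q\le k$ and $(1-\kappa)\delta=4(q-\kappa)$. By (2), $\lambda=(1-\kappa)/(1+\kappa)$. Define

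$$\tilde D_1=\frac{D_1-\kappa D_2}{\theta(1-\kappa k)},\qquad\tilde D_2=\frac{D_2-\kappa D_1}{\theta(1-\kappa k)},\qquad\tilde k=\frac{k-\kappa}{1-\kappa k}$$

This transformation sends a pair satisfying (6) to a positive pair with ratio in $[\tilde k,1/\tilde k]$. The new pair has product at least $\tilde k$, because

$$\begin{aligned}(c_1-\kappa c_2)(c_2-\kappa c_1)&=c_1c_2\left(1+\kappa^2-\kappa\Big(\frac{c_1}{c_2}+\frac{c_2}{c_1}\Big)\right)\\&\ge k\theta^2\left(1+\kappa^2-\kappa\Big(k+\frac1k\Big)\right)\\&=\theta^2(k-\kappa)(1-\kappa k)\end{aligned}$$

Thus $\tilde D_1$ and $\tilde D_2$ have positive coefficients and satisfy (3) with $\tilde k$ in place of $k$. They also satisfy (4), since by Lemma 3 their second differences are at most

$$\frac{(1-\kappa)\delta+4\kappa(1-\theta)}{\theta(1-\kappa k)}=\frac{4(q-\kappa\theta)}{\theta(1-\kappa k)}=4\tilde k$$

Let $R=\tilde D_1/\tilde D_2$. Lemma 2 gives $\tilde T=\xi\,\frac{d}{d\xi}\log R\le1$. Since $D_1/D_2=(R+\kappa)/(\kappa R+1)$, the chain rule yields

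$$T=\frac{1-\kappa^2}{1+\kappa^2+\kappa(R+1/R)}\;\tilde T\le\frac{1-\kappa}{1+\kappa}=\lambda$$

The number $\delta$ entered only through the upper bound of Lemma 3. If $\delta=0$, we may therefore repeat the argument with a small positive number in its place and let that number tend to zero. Hence $\tau\le\lambda$ in every case.

It remains to show that $T<1$ when $\Gamma=4$. Then $\kappa=0$, and by the strict form of Lemma 2 it suffices to prove $e(z)<\delta$ for every $z$. The integrand of (5) is at most $(1-\eta_A)(1-\eta_{\bar A})$.

Since $\delta>0$, some mask $A$ other than $\mathbf 0$ and $\mathbf 1$ has positive probability; in particular $N\ge4$. For this mask, equality in the bound requires $x,y$ to be complementary on $A$ and $x',y'$ to be complementary on $\bar A$. Take $x'=x$ and $y'=y$. As $s$ is positive, $e(z)=\delta$ would force every string in $B$ to be the complement of every string outside $B$. This is impossible when $N\ge4$.

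Lemma 1 now gives the first assertion. The second follows because the continuous function $\tau$ has maximum less than $1$ on a closed ball. For the last, apply Banach's fixed point theorem to a closed ball containing $\mathcal G(\Lambda)$. ∎

The extremal example consists of two complementary peaks with lethal strings between them. For $\ell=2$ it is a limiting case of the landscapes in [4, 8].

**Theorem 2.**

1. *If $\Gamma\le4$, then $\lambda$ is the supremum, over positive fitness functions, of the spectral radius of the differential of $\mathcal G$ at its fixed point. In particular, the constant in Theorem 1 is best possible.*
2. *If $\Gamma>4$, then for a nonempty open set of positive fitness functions, $\mathcal G$ has two fixed points at which the spectral radius is less than $1$, and an isolated fixed point at which it exceeds $1$.*

**Proof.** Let $f_*$ equal $1$ at $\mathbf 0$ and $\mathbf 1$, and vanish elsewhere. Since $\mathcal M$ is positive on $\Lambda$, the formula for $\mathcal G$ is jointly smooth in $(f,s)$ near $\{f_*\}\times\Lambda$.

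For $f=f_*$, the image of $\mathcal G$ lies on the line through $u_{\mathbf 0}$ and $u_{\mathbf 1}$. On this line, the ratio $\xi=s_{\mathbf 0}/s_{\mathbf 1}$ is mapped to

$$\phi(\xi)=\frac{\xi^2+2\gamma\xi+q}{q\xi^2+2\gamma\xi+1}$$

At a fixed point, the differential of $\mathcal G$ therefore has the eigenvalue $\phi'(\xi)$, and its other eigenvalues are zero. Direct calculation gives

$$\phi'(\xi)=\frac{2(1-q)\big(\gamma\xi^2+(1+q)\xi+\gamma\big)}{(q\xi^2+2\gamma\xi+1)^2},\qquad
\xi-\phi(\xi)=\frac{q\,(\xi-1)\big(\xi^2-(\Gamma-2)\xi+1\big)}{q\xi^2+2\gamma\xi+1}$$

In particular, $\phi(1)=1$ and $\phi'(1)=\lambda$.

For part 1, a Lipschitz constant for $d$ bounds the spectral radius, because $d$ comes from a norm in logarithmic coordinates. For the reverse inequality we solve for the fitness that makes a given population fixed, as in Novak and Barton [6]. Any $s\in\Lambda^\circ$ is fixed when $f(x)=s_x/\mathcal M(s)_x$. As $s\to(u_{\mathbf 0}+u_{\mathbf 1})/2$, this $f$ tends to a positive multiple of $f_*$, so the spectral radius tends to $\lambda$.

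For part 2, the function $\xi-\phi(\xi)$ has three simple positive zeros $\xi_-<1<\xi_+$. Its derivative is positive at the outer two. Hence $0<\phi'(\xi_\pm)<1$, while $\phi'(1)=\lambda>1$. None of the three differentials has an eigenvalue of modulus $1$.

By the implicit function theorem, the three fixed points persist for all $f$ near $f_*$. They remain isolated, and their spectral radii remain on the same sides of $1$. If $f$ is positive, they lie in $\Lambda^\circ$, since each satisfies $s=\mathcal G(s)$ with $\mathcal M(s)$ positive. ∎

We now show that positions at which fitness is multiplicative have no effect on the threshold. Fix $f\in\mathcal F_K$. Let $\mathcal G_K$ be the operator on the positions in $K$, with fitness $g$ and mask $A\cap K$. Its disruption is $\Gamma_K$. If $K$ is empty, it acts on a single point.

For $i\notin K$, let $\mathcal G_i$ be the one-bit operator with fitness $f_i$. By Theorem 1 with $\ell=1$, it contracts $d$ by the factor $1-2\mu_i$ and has a fixed point $\pi_i$. Put $\epsilon=\max_{1\le i\le\ell}(1-2\mu_i)$ and $\pi=\bigotimes_{i\notin K}\pi_i$, where $\otimes$ denotes the product of distributions. Then

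$$\mathcal G(p\otimes\pi)=\mathcal G_K(p)\otimes\pi\tag{7}$$

Write $s_K$ for the marginal of $s$ on $K$. For $\rho>0$, let $\Lambda_\rho$ be the convex hull of the vectors $p\otimes\bigotimes_{i\notin K}\nu_i$, where $p$ is any distribution on $\{0,1\}^K$ and $d(\nu_i,\pi_i)\le\rho$.

**Lemma 4.** *Each $\Lambda_\rho$ is a neighborhood in $\Lambda$ of every positive $p\otimes\pi$, and some $\Lambda_\rho$ contains $\mathcal G(\Lambda)$. A trajectory starting in $\Lambda_\rho\cap\Lambda^\circ$ satisfies*

$$d(s^t,\,s^t_K\otimes\pi)\le2\ell\rho\,\epsilon^t,\qquad d\big(s_K^{t+1},\,\mathcal G_K(s_K^t)\big)\le4\ell\rho\,\epsilon^t\tag{8}$$

**Proof.** For each $i\notin K$, choose distinct $\nu_i^+$ and $\nu_i^-$ within distance $\rho$ of $\pi_i$ and with average $\pi_i$. The vectors $u_w\otimes\bigotimes_i\nu_i^\pm$, for $w\in\{0,1\}^K$ and all choices of signs, form a basis. A positive $p\otimes\pi$ has positive coordinates in this basis, and so do nearby points of $\Lambda$. This proves the first assertion.

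Let $s$ be a mixture of vectors $p\otimes\bigotimes_i\nu_i$. Condition on the mask and on the component from which each parent is drawn. The child again has a distribution of product form. Its $i$th factor is obtained by mutating the factor $\nu_i$ of the parent that supplies position $i$. Multiplication by $F$ turns this distribution into a positive multiple of some $p'\otimes\bigotimes_i\mathcal G_i(\nu_i)$. Hence $\mathcal G(s)$ is a mixture of vectors of that form.

It follows that $\mathcal G(\Lambda_\rho)\subseteq\Lambda_{\epsilon\rho}$. Every $s\in\Lambda$ is a mixture of point masses, so it also follows that $\mathcal G(\Lambda)\subseteq\Lambda_\rho$ for some $\rho$.

If $d(\nu_i,\pi_i)\le\rho$, the coordinate ratios of $\nu_i$ to $\pi_i$ lie in $[e^{-\rho},e^{\rho}]$. For positive $s\in\Lambda_\rho$, those of $s$ to $s_K\otimes\pi$ therefore lie in $[e^{-\ell\rho},e^{\ell\rho}]$. Since $s^t\in\Lambda_{\rho\epsilon^t}$, this gives the first estimate in (8). To obtain the second, apply $\mathcal G$, which at most doubles distances, use (7), and pass to marginals. ∎

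**Theorem 3.** *For any mask distribution, any mutation rates in $(0,1/2)$, and any set $K$ of positions, the following are equivalent:*

1. $\Gamma_K\le4$.
2. *For every $f\in\mathcal F_K$, the operator $\mathcal G$ has an asymptotically stable fixed point to which every trajectory converges geometrically.*
3. *For every $f\in\mathcal F_K$, the operator $\mathcal G$ has only one fixed point.*
4. *For every $f\in\mathcal F_K$, every fixed point of $\mathcal G$ is stable.*

*If $\Gamma_K>4$, some $f\in\mathcal F_K$ yields two asymptotically stable fixed points and an unstable one.*

**Proof.** Suppose that $\Gamma_K\le4$, and let $p^*$ be the fixed point of $\mathcal G_K$. Choose a closed ball of positive radius about $p^*$ containing the marginals of all points of $\mathcal G(\Lambda)$. By Theorem 1, $\mathcal G_K$ contracts this ball by some factor $c<1$. For a positive trajectory that starts in $\Lambda_\rho$ with its marginal in the ball, (8) gives

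$$\begin{aligned}d(s_K^{t+1},p^*)&\le c\,d(s_K^t,p^*)+4\ell\rho\,\epsilon^t\\ d(s^t,\,p^*\otimes\pi)&\le d(s_K^t,p^*)+2\ell\rho\,\epsilon^t\end{aligned}\tag{9}$$

Every trajectory meets these requirements after one step, and so converges geometrically to $p^*\otimes\pi$. If $s^0$ is sufficiently near $p^*\otimes\pi$, Lemma 4 allows both $\rho$ and $d(s^0_K,p^*)$ to be as small as we wish. Then (9) proves stability. Thus statement 1 implies statement 2, which implies statements 3 and 4.

Suppose that $\Gamma_K>4$. Choose $g$ by part 2 of Theorem 2, and choose the $f_i$ arbitrarily. By (7), the three fixed points of $\mathcal G_K$ give three fixed points of $\mathcal G$, and the unstable one remains unstable. Hence statements 3 and 4 fail.

Finally, let $p^*$ be either of the other two fixed points. Its spectral radius is less than $1$, so in a suitable norm $\mathcal G_K$ contracts a small ball about $p^*$ by some $c<1$. Near $p^*$ this norm is equivalent to $d$. While the marginal remains in the ball, (8) gives

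$$\|s_K^{t+1}-p^*\|\le c\,\|s_K^t-p^*\|+O(\rho\,\epsilon^t)$$

For $s^0$ sufficiently near $p^*\otimes\pi$, induction shows that the marginal stays as close to $p^*$ as we wish and converges to it. By the first estimate in (8), $p^*\otimes\pi$ is asymptotically stable. ∎

When $K$ is empty, $\Gamma_K=0$ and $\mathcal F_K$ contains the constant function. For the operators considered here, that case recovers the conclusion of [10, Theorem 5] in global form. When $K$ contains every position, Theorem 3 is the criterion stated in the introduction.

## 5. Punctuated equilibria

Vose and Liepins attributed long periods of stasis followed by rapid change to passages near unstable fixed points. Theorem 3 tells us when the deterministic model permits such behavior.

**Definition 3.** *The operator $\mathcal G$ is* punctuated *if there is a $c>0$ with the following property. For every positive integer $j$, some trajectory begins with $j$ steps of Euclidean length less than $1/j$ and later takes a step of length at least $c$.*

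**Theorem 4.** *There is an $f\in\mathcal F_K$ for which $\mathcal G$ is punctuated if and only if $\Gamma_K>4$.*

**Proof.** Let $\Gamma_K\le4$. By compactness, a trajectory whose first step is sufficiently short starts near the unique fixed point. By stability, all its later steps are short as well.

Let $\Gamma_K>4$, and let $p^*$ be the isolated unstable fixed point of $\mathcal G_K$ supplied by Theorem 2. Let $\beta>1$ be a Euclidean Lipschitz constant for $\mathcal G_K$. For small $\rho>0$, the shell $\rho\le\|p-p^*\|\le\beta\rho$ contains no fixed point, so step lengths on it have a positive lower bound.

If $\rho$ is small enough, instability provides trajectories that start arbitrarily near $p^*$ and leave the ball of radius $\rho$. On first leaving it they land in the shell. By continuity, they begin with as many short steps as we wish. Equation (7) carries these trajectories to $\mathcal G$. ∎

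We illustrate with a common mutation rate $\mu$ and crossover rate $\chi$. Let $K$ have $n$ elements, and put $\eta=\mu/(1-\mu)$.

For one-point crossover, with $K$ consisting of consecutive positions, the criterion is

$$\frac{\chi}{\ell-1}\sum_{j=1}^{n-1}\big(\eta^{-j}-1\big)\big(\eta^{-(n-j)}-1\big)\le4$$

When $n=2$, this reads $\chi(1-2\mu)^2\le4(\ell-1)\mu^2$. For $\ell=2$, the boundary agrees with the critical rate for symmetric peaks in [8, equation (47)] when the valley is lethal. Theorem 3 shows that no other two-bit landscape becomes bistable sooner.

For uniform crossover and any $K$, the criterion is

$$\chi\big((1-\mu)^n+\mu^n-2^{1-n}\big)\le4\mu^n$$

If $1-2\mu=c/n$, then $\Gamma_K\to\chi(e^c-1)^2$ as $n\to\infty$. Since $\Gamma_K$ decreases with $\mu$, the critical mutation rate for fixed $\chi>0$ is

$$\frac12-\frac{\log(1+2/\sqrt\chi)+o(1)}{2n}$$

Thus, when many positions may interact arbitrarily, stability for all fitness functions requires either rare crossover or mutation near $1/2$. By Theorem 3, no other method can remove this restriction.

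It is useful to compare Theorem 1 with the bound obtained by applying Birkhoff's theorem to one parent at a time [3, Theorem 3.4]. Holding one parent at $\mathbf 0$ leaves a linear map with cross-ratio

$$\frac{r_{\mathbf 0,\mathbf 0}(\mathbf 0)\;r_{\mathbf 1,\mathbf 0}(\mathbf 1)}{r_{\mathbf 0,\mathbf 0}(\mathbf 1)\;r_{\mathbf 1,\mathbf 0}(\mathbf 0)}=\frac1q$$

That method therefore cannot give a constant below $2(1-\sqrt q)/(1+\sqrt q)$. It proves contraction only if $q>1/9$, however rare crossover may be. Theorem 1 applies whenever $\delta\le4q$. This includes every $q\ge1/9$, because $\delta\le(1-\sqrt q)^2$, and it allows arbitrarily small $q$. Without crossover, $\lambda$ reduces to Birkhoff's constant $(1-q)/(1+q)$.

Since $\lambda$ does not depend on fitness, the estimate also applies to a changing environment. If $\Gamma<4$, two positive populations subject to the same sequence of positive fitness functions satisfy $d(s^t,\tilde s^{\,t})\le\lambda^t\,d(s^0,\tilde s^{\,0})$.

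## 6. Summary and future research

For mask crossover and independent bit mutation at rates in $(0,1/2)$, the inequality $\Gamma_K\le4$ decides whether infinite-population genetic search is globally stable for every fitness function in $\mathcal F_K$. It also decides whether fixed points are always unique and whether punctuated equilibria are excluded. Among all positive fitness functions, those approaching two complementary peaks are the worst case, both for the threshold and for the rate of convergence below it.

The criterion concerns a whole class of fitness functions, and a particular function may be globally stable when $\Gamma_K>4$. It would be useful to know the threshold when the strength of the interactions is bounded. Larger alphabets, correlated mutation, and recombination among more than two parents also lie outside our argument.

## Appendix

We complete the proof of Lemma 2 by showing that (3) and (4) imply $a\le2h+3b$. Put

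$$u=a_1,\qquad u_+=\max(u,1),\qquad u_-=\min(u,1),\qquad U=u_+/u_-$$

and define $v_+$, $v_-$, and $V$ in the same way from $v=b_2$. Then $u=u_+u_-$ and $U=\max(u,1/u)$, and likewise for $v$. Hypothesis (3) says that $a_2\ge kU$ and $b_1\ge kV$. Hence

$$a=\sqrt{uv},\qquad b\ge k\sqrt{UV}$$

If $\sqrt{uv}\le3k\sqrt{UV}$, then $a\le3b<2h+3b$ and we are done. We may therefore assume that

$$3k<\sqrt{\frac{uv}{UV}}=u_-v_-\tag{10}$$

In particular, $u$ and $v$ exceed $3k$. By (4),

$$2h_1\ge u+kV-4k>0,\qquad 2h_2\ge v+kU-4k>0\tag{11}$$

It suffices to prove that

$$\Phi=(u+kV-4k)(v+kU-4k)-\big(\sqrt{uv}-3k\sqrt{UV}\big)^2$$

is nonnegative. Expanding, and using $uU=u_+^2$ and $vV=v_+^2$, we obtain

$$\Phi=k\,\big(u_+^2+v_+^2+6u_+v_+-4u-4v\big)-k^2\,\big(8UV+4U+4V-16\big)$$

The last parenthesis is nonnegative because $U,V\ge1$. By (10), we obtain a lower bound on replacing $k^2$ by $k\,u_-v_-/3$:

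$$\frac{3\Phi}{k}\ge3u_+^2+3v_+^2+10u_+v_+-12u-12v-4u_+v_--4u_-v_++16u_-v_-$$

Write $u_+=1+\alpha$, $u_-=1-\alpha'$, $v_+=1+\beta$, and $v_-=1-\beta'$. All four new variables are nonnegative, and $u=1+\alpha-\alpha'$ and $v=1+\beta-\beta'$. The constant and linear terms cancel, leaving

$$\frac{3\Phi}{k}\ge3\alpha^2+3\beta^2+10\alpha\beta+4\alpha\beta'+4\alpha'\beta+16\alpha'\beta'\ge0$$

Together with (11), this gives

$$2h\ge\sqrt{uv}-3k\sqrt{UV}\ge a-3b$$

If (4) is strict, then so are the bounds on $h_1$ and $h_2$ in (11), and $2h>a-3b$. ∎
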